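# The untested prediction: multiclass classification with bandit feedback at the full-information rate

Claude

*Autonomous unpublished manuscript*

**Abstract** A bandit multiclass learner handles two labels in each round: the *output*, on which it receives one bit of feedback, and its internal *prediction*. In the linear label model of Crammer and Gentile, the theory covers the output, while their experiments measure the prediction. We ask how good the prediction can be, and at what cost to the output. For $K$ labels, dimension $d$ and horizon $T$, we give an efficient algorithm whose predictions have regret $\tilde O(\sqrt{dT}+dK)$. This is optimal up to logarithmic factors, and its leading term is the full-information rate. The best rate implied by earlier work is $\sqrt{dKT}$. The algorithm draws its output from its own estimate of the label distribution and keeps one correlation matrix for all labels. For $K\le d$ we also determine the whole trade-off between the two regrets, at every horizon. When $T\ge dK^3$, a feasible budget $B$ on the output regret allows a prediction regret of $\tilde\Theta\big(\sqrt{dT\min\{K,T/B\}}\big)$.

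**Keywords** Online learning · Bandit feedback · Probability matching · Regret trade-off

## 1 Introduction

A help desk sends each incoming ticket to one of $K$ teams, and hears back only whether that team accepted it. To keep learning, it must sometimes send a ticket to a team other than its best guess. It can therefore be judged by how well it routes the tickets, and also by how good its best guesses are. The second measure matters when the classifier is to be used elsewhere.

Crammer and Gentile (2013) make this distinction in their paper on Confidit, an algorithm for label probabilities that are linear in the instance. They write $\hat y_t$ for the output and $\tilde y_t$ for the highest-scoring label. Their theorems bound the regret of $\hat y_t$. Their plots count the mistakes of $\tilde y_t$, which turn out to be comparable to those of some learners that see every true label. They leave the comparison with full information unanalyzed.

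Can the predictions of a bandit learner be provably as good as those of a fully informed one? A count of parameters suggests not. The model has about $dK$ of them, and each feedback bit concerns only $d$. We show that the answer is nevertheless yes, after an additive cost of $dK$.

**Related work** The bandit multiclass protocol is due to Kakade et al. (2008). With linear label probabilities it is a linear contextual bandit in dimension $dK$, and any bound for the output transfers to the prediction by taking $\tilde y_t=\hat y_t$. Confidit gives $\tilde O(dK\sqrt T)$ for bounded parameters. Layered methods (Auer 2002; Chu et al. 2011) give $\tilde O(\sqrt{dKT})$ on instance sequences fixed in advance. The bounds for adaptive sequences (Abbasi-Yadkori et al. 2011; Foster and Rakhlin 2020; Jin 2026) are larger than this. For general hypothesis classes, Erez et al. (2024) show that having a single correct label does not remove the factor $\sqrt K$ from the output regret.

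The closest result is that of Erez et al. (2026). For i.i.d. data, they learn any class of Natarajan dimension $d_N$ to excess risk $\varepsilon$ from $\tilde O((1/\varepsilon^2+K/\varepsilon)d_N)$ bandit rounds, with no noise model. One of their proofs explores with a mixture of the uniform distribution and one proportional to the rewards of a reference model, and we use a mixture of the same kind. However, linear classifiers have $d_N=\Omega(dK)$ (Daniely et al. 2012), so their leading term is $dK/\varepsilon^2$. This again corresponds to $\sqrt{dKT}$.

Separating the observed action from the scored one was studied for $K$-armed bandits by Avner et al. (2012) and Rouyer and Seldin (2020). There the worst-case regret remains $\sqrt{KT}$. Conflicts between regret and accuracy appear in Bubeck et al. (2011), Krishnamurthy et al. (2023) and Simchi-Levi and Wang (2023). The last of these finds an inverse square-root law like one term of our trade-off.

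**Our results** We prove that the minimax prediction regret is $\tilde\Theta(\min\{T,\sqrt{dT}+dK\})$ for all $d$, $K$ and $T$. The upper bound allows the adversary to choose instances after seeing all past true labels. For i.i.d. data it gives sample complexity $\tilde O(d/\varepsilon^2+dK/\varepsilon)$, a factor $K$ below what the general bound above gives in this model. For $K\le d$ we then determine the best prediction regret under a given budget on the output regret. In particular, at long horizons, no algorithm with output regret below $T/K$ predicts better than order $\sqrt{dKT}$ in the worst case.

## 2 Bandit multiclass learning with two regrets

Let $d,K,T\ge2$ be known. In round $t$ the learner receives $x_t\in\mathbb R^d$ with $\|x_t\|=1$. It chooses a prediction $\tilde y_t$ and an output $\hat y_t$ in $\{1,\dots,K\}$, and observes only $\mathbf 1\{\hat y_t=y_t\}$. Conditionally on all earlier events, the true label $y_t$ equals $i$ with probability

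$$p_{t,i}=\frac{\alpha+u_i^\top x_t}{1+\alpha}.$$

Here $\alpha\in[0,1]$, and $U=(u_1,\dots,u_K)$ is unknown, with Frobenius norm at most a known $\bar U$. Instances must be such that $p_t$ is a probability vector. Our upper bounds depend on $\bar U$ only through $\Lambda=\log(dKT\bar U)$, and we assume $\bar U\ge3\sqrt{dK}$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$.

The adversary chooses $x_t$ as a possibly randomized function of $U$ and of the past instances and true labels. It does not see the learner's outputs or random bits. This follows the wording of Crammer and Gentile, although their proof also tolerates an adversary that sees the outputs, and ours does not. Our lower bounds use sequences fixed in advance.

With $p_t^*=\max_ip_{t,i}$, the two regrets against the Bayes classifier are

$$R^{\rm out}=\mathbb E\sum_{t=1}^T(p^*_t-p_{t,\hat y_t}),\qquad R^{\rm pred}=\mathbb E\sum_{t=1}^T(p^*_t-p_{t,\tilde y_t}).$$

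For the algorithms and upper bounds we replace $x_t$ by $(x_t,1)/\sqrt2$ and still call the dimension $d$. Then

$$p_t=\Theta^\top x_t,\qquad \Theta=(\theta_1,\dots,\theta_K),\qquad\|\Theta\|_F\le\kappa:=\sqrt{2(\bar U^2+K)}.$$

We write $e_i$ for a standard basis vector and $\Pi$ for the Euclidean projection onto the probability simplex.

## 3 The new algorithm

The algorithm, called Mimic, is given in Fig. 1. The parameters $\tau$ and $\gamma'$ are needed only in Sect. 3.1. Their default values are $\tau=0$ and $\gamma'=\gamma$.

---

**Parameters:** rates $0<\gamma'\le\gamma\le1$, floor $\tau\ge0$.

**Initialization:** $L=\log(4KT^3)$, $\ \beta=1200L$, $\ \bar w=\gamma/(1+K\tau)$, $\ \lambda=\bar w/\kappa^2$, $\ A_0=\lambda I$, $\ S_0=0\in\mathbb R^{d\times K}$.

**For** $t=1,\dots,T$:

1. Receive $x_t$ and set $\epsilon_t=\max\{\tau,(\beta\,x_t^\top A_{t-1}^{-1}x_t)^{1/2}\}$. Let $\gamma_t=\gamma$ if $\epsilon_t>\tau$, and $\gamma_t=\gamma'$ otherwise.
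2. Set $w_t=\gamma_t/(1+K\epsilon_t)$ and $A_t=A_{t-1}+w_tx_tx_t^\top$.
3. Set $\hat p_t=\Pi(S_{t-1}^\top A_t^{-1}x_t)$ and predict $\tilde y_t=\arg\max_i\hat p_{t,i}$.
4. With probability $\gamma_t$, *probe*: output $\hat y_t=i$ with probability $(\hat p_{t,i}+1/K)/2$. Otherwise output $\tilde y_t$. Write $q_{t,i}=\gamma_t(\hat p_{t,i}+1/K)/2$.
5. If label $i$ was probed and was correct, set $S_t=S_{t-1}+(w_t/q_{t,i})\,x_te_i^\top$. Otherwise set $S_t=S_{t-1}$.

---

**Fig. 1** The algorithm Mimic

To see the idea, take $\gamma=1$. If label $i$ is probed with probability $q_i$, the importance-weighted estimate of $p_i$ has variance at most $p_i/q_i$. Since $p$ sums to one, the choice $q=p$ is available, and it makes all $K$ variances at most one simultaneously. Every round then acts as an observation of every label, so a single matrix $A_t$ serves all of them.

The learner knows $p_t$ only up to an error of about $\epsilon_t$, which raises the variance to about $1+K\epsilon_t$. The weight $w_t$ is the inverse of this quantity. Uncertainty-dependent weights in ridge regression were used for a different purpose by He et al. (2022).

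A round takes time $O(d^2+dK+K\log K)$, using rank-one updates of $A_t^{-1}$ and the sorting method for $\Pi$ (Duchi et al. 2008). Confidit takes $O(d^2K+K\log K)$.

### 3.1 A cascade for small budgets

For the end of the trade-off where the output regret is smallest, we need an auxiliary algorithm, Cascade. It sets $\tilde y_t=\hat y_t$ and is not computationally efficient. It combines Mimic with three known devices: layers (Auer 2002), Exp4.P (Beygelzimer et al. 2011), and experts indexed by short descriptions of the target (Ben-David et al. 2009; Jin 2026).

*Layers.* Let $\ell^*=\lfloor\log_2K\rfloor+1$. Layer $\ell\le\ell^*$ is a copy of Mimic with its own random bits and parameters

$$\tau_\ell=2^{-\ell-2},\qquad\gamma=1,\qquad\gamma'_\ell=\min\{1,\sqrt{d/T}/\tau_\ell\}.$$

In each round the layers are called in increasing order. If a layer probes, its probe is output and the round ends. Otherwise let $\mu=\max_i\hat p_{t,i}$ for that layer. If $\mu\le4\tau_\ell$, the next layer is called. If $\mu>4\tau_\ell$, the round is *handed over* with the list $C=\{i:\hat p_{t,i}\ge\mu/2\}$. No round passes the last layer, since $\mu\ge1/K>4\tau_{\ell^*}$.

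*Experts.* Fix $\rho\in[1/T,1]$ and let $H_0=(\rho/\kappa)^2I$. Call round $t$ an *anchor* if $x_t^\top H_{t-1}^{-1}x_t>1$. Set $H_t=H_{t-1}+x_tx_t^\top$ at anchors and $H_t=H_{t-1}$ elsewhere. Each anchor doubles the determinant, so the anchors $t_1<t_2<\cdots$ number at most $n_0=\lceil d\log_2(1+T\kappa^2/\rho^2)\rceil$.

Let $\mathcal Z$ be the set of $n_0\times K$ matrices with entries in $\{0,\rho,\dots,\lceil1/\rho\rceil\rho\}$ whose sum is at most $2n_0$. Expert $z\in\mathcal Z$ recommends the label $i\in C$ with the largest score

$$\sum_{j:\,t_j\le t}(x_t^\top H_t^{-1}x_{t_j})\,z_{j,i}.\tag{1}$$

*Handed-over rounds.* Let $\eta=\sqrt{\log|\mathcal Z|/T}$, and give each expert initial weight one. If $\mu<4\eta$, output any label of $C$. Otherwise the round is an *expert round*, and $\eta|C|\le1/2$ because $|C|\le2/\mu$. Let $P_i$ be the fraction of the weight that recommends $i$. Output $i\in C$ with probability $\pi_i=(1-\eta|C|)P_i+\eta$. Then, for every $i\in C$, multiply the weight of each expert recommending $i$ by $e^{\eta r_i}$, where

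$$r_i=\big(\mathbf 1\{\hat y_t=y_t=i\}+\eta\mu\big)/\pi_i .$$

## 4 Regret analysis

Our main result says that Mimic estimates all $K$ probabilities at once.

**Theorem 1** *For every $\gamma\in(0,1]$, Mimic with the default $\tau$ and $\gamma'$ satisfies*

$$R^{\rm pred}\le2\,\mathbb E\sum_{t=1}^T\|\hat p_t-p_t\|_\infty=O\left(\Lambda\sqrt{\frac{dT}\gamma}+\Lambda^2\,\frac{dK}\gamma\right),\qquad R^{\rm out}\le R^{\rm pred}+\gamma T.$$

To state the lower bounds, define

$$R^*=\min\big\{T,\ \sqrt{dKT},\ dK+d^{1/3}T^{2/3}\big\},\qquad\Phi(B)=T\sqrt{\frac dB}+\frac{dKT}B .$$

**Theorem 2** *There is an absolute constant $c\in(0,1]$ such that the following hold for every $\alpha\in[0,1]$.*

*(a) Every algorithm has $R^{\rm pred}\ge c\min\{T,\sqrt{dT}+dK\}$ for some $U$ and some fixed sequence. The bound $c\min\{T,\sqrt{dT}\}$ holds even if the true labels are revealed.*

*(b) Let $K\le d$ and $0<B\le T$. If an algorithm has $R^{\rm out}\le B$ for all $U$ and all fixed sequences, then it has $R^{\rm pred}\ge c\min\{R^*,\Phi(B)\}$ for one of them.*

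Thus Mimic with $\gamma=1$ is minimax optimal for prediction, up to logarithmic factors. Once $T\ge dK^2$, it matches the best full-information learner up to such factors.

### 4.1 Low noise and batch learning

**Corollary 1** *Suppose that in every round the largest entry of $p_t$ exceeds the others by at least $\Delta$. Then Mimic with $\gamma=1$, which does not know $\Delta$, has $R^{\rm pred}=O(\Lambda^2(d/\Delta+dK))$.*

The corresponding bound for Confidit, which applies to its output, is of order $d^2K^2/\Delta$ up to logarithms.

**Corollary 2** *Suppose the instances are i.i.d. Run Mimic with $\gamma=1$, and return the map $x_t\mapsto\tilde y_t$ of a uniformly random round. Its expected excess risk is at most $\varepsilon$ for some $T=\tilde O(d/\varepsilon^2+dK/\varepsilon)$.*

### 4.2 The trade-off between the two regrets

The following auxiliary bound supplies the end of the trade-off that Mimic does not reach.

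**Proposition 1** *For a suitable $\rho$, Cascade has $R^{\rm out}=R^{\rm pred}=O(\Lambda^3R^*)$.*

Let $\mathcal P(B)$ be the infimum of the worst-case prediction regret over all algorithms whose worst-case output regret is at most $B$.

**Theorem 3** *There are absolute constants $c,c_1>0$ such that the following holds for $K\le d$. No algorithm has worst-case output regret below $cR^*$, and for $c_1\Lambda^3R^*\le B\le T$,*

$$c\min\{R^*,\Phi(B)\}\ \le\ \mathcal P(B)\ \le\ c_1\Lambda^3\min\{R^*,\Phi(B)\}.$$

For $T\ge dK^3$ we have $R^*=\sqrt{dKT}$, and the theorem reads

$$\mathcal P(B)=\tilde\Theta\Big(\sqrt{dT\,\min\{K,\ T/B\}}\Big).$$

Raising the budget from $\sqrt{dKT}$ all the way to $T/K$ does not improve the rate. The factor $\sqrt K$ is removed between $B=T/K$ and $B=T$. In particular, for $K\le d$ and large $T$, Confidit's own regret guarantee forces its worst-case prediction regret to be $\Omega(\sqrt{dKT})$.

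## 5 Proofs

The analysis of Mimic faces two obstacles. The variance of its estimates depends on their earlier errors, and the adversary can align new instances with the past label noise, so that $\epsilon_t$ need not be a valid confidence width. We therefore bound the total weighted error in the rounds where the width fails, and show that this total feeds back into itself with a coefficient below $1/2$.

### 5.1 Analysis of Mimic

For use in Cascade, we allow Mimic to be called on only some rounds. Whether it is called in round $t$ may depend on $x_1,\dots,x_t$, on $y_1,\dots,y_{t-1}$, and on external random bits independent of its own. All sums in this subsection run over the rounds in which it is called. In the other rounds its state is unchanged.

Set

$$g_t=A_t^{-1}x_t,\quad h_t=x_t^\top g_t,\quad h^-_t=x_t^\top A_{t-1}^{-1}x_t,\quad\delta_t=\|\hat p_t-p_t\|_\infty,\quad\xi_t=\delta_t\mathbf 1\{\delta_t>\epsilon_t\}.$$

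Since $q_{t,i}\ge\gamma_t/(2K)$, the definitions give

$$\beta h_t\le\epsilon_t^2,\qquad w_t\le\bar w,\qquad w_t\epsilon_t\le\gamma_t/K\le2q_{t,i}.\tag{2}$$

Let $D=d\log(1+T\kappa^2)\ge1$. The Sherman–Morrison formula and the matrix determinant lemma give

$$A_{t-1}^{-1}-A_t^{-1}\succeq w_tg_tg_t^\top,\tag{3}$$

$$\sum_tw_th_t\le\sum_t\log(1+w_th_t^-)=\log\frac{\det A_T}{\det A_0}\le D.\tag{4}$$

Let $I_{s,i}$ indicate that label $i$ is probed in round $s$, and let $c_{s,t}=w_sx_s^\top g_t$. The label noise and the probing noise are

$$M_t=-\lambda\Theta+\sum_{s\le t}w_sx_s(e_{y_s}-p_s)^\top,\qquad Z_{t,i}=\sum_{s<t}c_{s,t}\mathbf 1\{y_s=i\}\Big(\frac{I_{s,i}}{q_{s,i}}-1\Big).$$

Expanding $p_t=\Theta^\top A_tg_t$ yields

$$S_{t-1}^\top g_t-p_t=M_{t-1}^\top g_t+Z_t-w_th_tp_t.\tag{5}$$

**Lemma 1** *If $p$ is a probability vector, then $\|\Pi(v)-p\|_\infty\le2\|v-p\|_\infty$ for every $v$.*

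*Proof* We have $\Pi(v)_i=(v_i-a)_+$ for the unique $a$ that makes these entries sum to one. Let $r=\|v-p\|_\infty$. Since $\sum_i(v_i-r)_+\le1\le\sum_i(v_i+r)_+$, we get $|a|\le r$. Hence $|(v_i-a)_+-p_i|\le|v_i-a-p_i|\le2r$. ∎

**Lemma 2** *Let $V_{t,i}=\sum_{s<t}c_{s,t}^2\mathbf 1\{y_s=i\}/q_{s,i}$. With probability at least $1-1/T$, for all $t$ and $i$,*

$$|Z_{t,i}|\le3\sqrt{LV_{t,i}}+2L\epsilon_t/\beta .$$

*Proof* Condition on all instances, all true labels and the external bits. These are independent of Mimic's bits, and they determine every $c_{s,t}$ and $\epsilon_t$. For fixed $t$ and $i$, the terms of $Z_{t,i}$ are then martingale differences whose conditional variances are bounded by the terms of $V_{t,i}$. Since $|c_{s,t}|\le w_s\sqrt{h_sh_t}$, (2) bounds each term in absolute value by $r=2\epsilon_t/\beta$. It also gives $V_{t,i}\le Tr^2$.

Let $\nu_j=2^{-j}/r$ for $j=0,\dots,T$. From $e^a\le1+a+a^2$ for $|a|\le1$ we obtain $\mathbb E\exp(\pm\nu_jZ_{t,i}-\nu_j^2V_{t,i})\le1$. Therefore

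$$|Z_{t,i}|\le\nu_jV_{t,i}+L/\nu_j\quad\text{for all }t,i,j,$$

except with probability $2KT(T+1)e^{-L}\le1/T$.

Put $\nu^*=\sqrt{L/V_{t,i}}\in[\nu_T,\infty]$. If $\nu^*\ge\nu_0$, the choice $j=0$ gives the bound $\sqrt{LV_{t,i}}+Lr$. Otherwise some $\nu_j$ lies in $[\nu^*/2,\nu^*]$, and it gives $3\sqrt{LV_{t,i}}$. ∎

The label noise enters through $M_t$ and also through $V_{t,i}$. To control both, define

$$N_{i,t}=\sum_{s\le t}w_s^2\,\frac{\mathbf 1\{y_s=i\}-p_{s,i}}{q_{s,i}}\,x_sx_s^\top,\qquad F_t=\|M_{t-1}^\top g_t\|_2^2,\qquad G_t=\frac1{h_t}\sum_i(g_t^\top N_{i,t-1}g_t)^2.$$

**Lemma 3** $\ \mathbb E\sum_tw_tF_t\le\bar w(1+D)$ *and* $\ \mathbb E\sum_tw_tG_t\le4\bar wD/\beta$.

*Proof* Let $\mathbb E_t$ condition on everything preceding the draw of $y_t$. This fixes $A_t$, $w_t$ and $q_t$, and the increments of $M_t$ and $N_{i,t}$ have mean zero.

Let $\Psi_t=\operatorname{tr}(M_t^\top A_t^{-1}M_t)$, so that $\Psi_0\le\lambda\kappa^2=\bar w$. Because exactly one label is correct, $\mathbb E_t\|e_{y_t}-p_t\|_2^2\le1$. With (3), this gives

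$$\mathbb E_t\Psi_t\le\operatorname{tr}(M_{t-1}^\top A_t^{-1}M_{t-1})+w_t^2h_t\le\Psi_{t-1}-w_tF_t+w_t^2h_t.$$

Summing and using (4) proves the first claim.

Let $\Psi'_t=\sum_i\operatorname{tr}(A_t^{-1}N_{i,t}A_t^{-1}N_{i,t})\ge0$. For symmetric $N$, the quantity $\operatorname{tr}(PNQN)$ is monotone in each of the positive semidefinite matrices $P$ and $Q$. Also, $A_t^{-1}\succeq g_tg_t^\top/h_t$ by the Cauchy–Schwarz inequality. Hence (3) gives

$$\operatorname{tr}(A_{t-1}^{-1}NA_{t-1}^{-1}N)-\operatorname{tr}(A_t^{-1}NA_t^{-1}N)\ge w_t\,g_t^\top NA_t^{-1}Ng_t\ge\frac{w_t(g_t^\top Ng_t)^2}{h_t}.$$

It follows that

$$\mathbb E_t\Psi'_t\le\Psi'_{t-1}-w_tG_t+w_t^4h_t^2\sum_i\frac{p_{t,i}}{q_{t,i}^2}.$$

By (2), the last term is at most $4w_t^2h_t/\beta$. Summing from $\Psi'_0=0$ proves the second claim. ∎

**Lemma 4** $\ \mathbb E\sum_tw_t\xi_t^2\le131\,\bar wD$.

*Proof* Since $p_{s,i}\le\hat p_{s,i}+\delta_s$,

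$$\frac{w_sp_{s,i}}{q_{s,i}}\le\frac{2(1+K\delta_s)}{1+K\epsilon_s}\le2\Big(1+\frac{\xi_s^2}{\epsilon_s^2}\Big).$$

Let $Y_t=\sum_{s<t}w_s(x_s^\top g_t)^2\xi_s^2/\epsilon_s^2$. Using $\sum_{s<t}w_s(x_s^\top g_t)^2\le h_t$ and $|a|\le h_t+a^2/h_t$, we get

$$V_{t,i}=\sum_{s<t}c_{s,t}^2\frac{p_{s,i}}{q_{s,i}}+g_t^\top N_{i,t-1}g_t\le3h_t+2Y_t+G_t.$$

Work on the event of Lemma 2. By (2), $w_th_t\le L\epsilon_t/\beta$. So (5) and Lemma 1 give

$$\delta_t\le2\sqrt{F_t}+6\sqrt{L(2Y_t+G_t)}+\Big(6\sqrt{3L/\beta}+6L/\beta\Big)\epsilon_t.$$

The coefficient of $\epsilon_t$ is below $1/2$. When $\delta_t>\epsilon_t$, that term can be absorbed into the left side. Thus, in every round,

$$\xi_t^2\le32F_t+288LG_t+576LY_t.\tag{6}$$

Telescoping (3) gives $\sum_{t>s}w_t(x_s^\top g_t)^2\le h_s$, and hence

$$\sum_tw_tY_t\le\sum_sw_s\xi_s^2\frac{h_s}{\epsilon_s^2}\le\frac1\beta\sum_sw_s\xi_s^2.$$

Multiply (6) by $w_t$ and sum. Since $576L/\beta<1/2$,

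$$\sum_tw_t\xi_t^2\le64\sum_tw_tF_t+576L\sum_tw_tG_t.$$

Outside the event of Lemma 2, the left side is at most $T\bar w$. Lemma 3 now bounds its expectation by $\bar w(65+66D)\le131\bar wD$. ∎

### 5.2 Proofs of Theorem 1 and its corollaries

Here $\gamma_t=\gamma$ and $\epsilon_t^2=\beta h_t^-$. Let $\mathcal T=\{t:w_th_t^-\le1\}$. By (4), at most $2D$ rounds lie outside $\mathcal T$. Since $a\le2\log(1+a)$ on $[0,1]$ and $\delta_t^2\le\epsilon_t^2+\xi_t^2$, (4) and Lemma 4 give

$$\sum_{t\in\mathcal T}w_t\epsilon_t^2\le2\beta D,\qquad\mathbb E\sum_{t\in\mathcal T}w_t\delta_t^2\le3\beta D.\tag{7}$$

The definition of $w_t$ gives the identity

$$\gamma\delta_t=w_t\delta_t+Kw_t\epsilon_t\delta_t.\tag{8}$$

Apply the Cauchy–Schwarz inequality to each term, using (7) and $\sum_tw_t\le\gamma T$. Since $\delta_t\le1$ outside $\mathcal T$,

$$\mathbb E\sum_t\delta_t\le2D+\sqrt{3\beta DT/\gamma}+3K\beta D/\gamma.$$

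We have $\beta=O(\Lambda)$, $D=O(d\Lambda)$ and $p_t^*-p_{t,\tilde y_t}\le2\delta_t$. The output differs from the prediction only on probes, whose expected number is $\gamma T$. This proves Theorem 1.

Under the assumption of Corollary 1, the regret of round $t$ is at most $2\delta_t\mathbf 1\{\delta_t\ge\Delta/2\}$. In such a round the first term of (8) is at most $2w_t\delta_t^2/\Delta$, which is summed using (7). The second term is handled as before.

For Corollary 2, $x_t$ is independent of $(A_{t-1},S_{t-1})$. The expected excess risk of the returned map is therefore $R^{\rm pred}/T$. ∎

### 5.3 Proof of Theorem 2

We construct random models $p_t=\Theta^\top x_t$ in the original dimension, with $\|\Theta\|_F^2\le d$. In each there is a vector $v$ with $\|v\|^2\le d$ and $v^\top x_t=1$ for all $t$. Taking $u_i=(1+\alpha)\theta_i-\alpha v$ then realizes the model for any $\alpha$, with $\|U\|_F\le3\sqrt{dK}$. Sequences are cut or padded to length $T$ by repeating the last instance.

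**The additive term.** Give each of $e_1,\dots,e_d$ a noiseless label, chosen independently and uniformly. Present each instance $\lfloor K/2\rfloor$ times in a row. Here $v=\sum_ke_k$.

Consider the $r$-th presentation of an instance, and imagine that all feedback on that instance had been negative. The resulting $r-1$ outputs and the $r$-th prediction are independent of its label. The real prediction can be correct only if the label is one of these, which has probability at most $r/K\le1/2$. Hence, on average over the model,

$$R^{\rm pred}\ge\min\{T,dK\}/6.\tag{9}$$

**Parameters for (b).** By (9) we may assume $T\ge dK$. Let

$$\Gamma=\min\{T,\ d^{1/3}T^{2/3},\ \sqrt{dKT},\ \Phi(B)\}.$$

Since $\min\{R^*,\Phi(B)\}\le dK+\Gamma$, it suffices to prove a bound of order $\Gamma$. Let $\varepsilon=c_0\Gamma/T$, where $c_0\le1/8$ is a small absolute constant. Set

$$d'=\lfloor d/2\rfloor,\quad s=\min\Big\{\Big\lfloor\frac K2\Big\rfloor,\Big\lfloor\frac1{8\varepsilon}\Big\rfloor\Big\},\quad b=\Big\lfloor\frac{\lfloor K/2\rfloor}s\Big\rfloor,\quad n=\Big\lfloor\frac T{sd'}\Big\rfloor\ge1.$$

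Then $d'\ge d/3$, $sb\ge K/6$ and $s\ge\min\{K/3,1/(16\varepsilon)\}$. Consequently

$$n\varepsilon^2\le\max\Big\{\frac{9T\varepsilon^2}{dK},\frac{48T\varepsilon^3}d\Big\}\le9c_0^2.\tag{10}$$

**The construction.** Use $sb$ pairs of labels $(j,+)$ and $(j,-)$, and give any remaining labels probability zero. Divide the pairs into $s$ blocks of $b$ pairs. Take orthonormal vectors $e_1,\dots,e_{sb},f_1,\dots,f_{d'}$, which exist because $K\le d$. The instances are $x_{j,k}=(e_j+f_k)/\sqrt2$.

A *task* $\omega=(a,k)$ consists of a block $a$ and an index $k\le d'$. Independently for each task, draw a uniform pair $J_\omega$ in block $a$ and a uniform sign $\sigma_\omega$. For a pair $j$ in block $a$, and $\omega=(a,k)$, set

$$\mathbb P\big(y=(j,\pm)\mid x_{j',k}\big)=\frac14\mathbf 1\{j=j'\}+\mathbf 1\{j=J_\omega\}\Big(\frac1{4s}\pm\sigma_\omega\varepsilon\Big).$$

These numbers are nonnegative because $\varepsilon\le1/(8s)$, and each of the two terms sums to $1/2$ over the labels. The first term depends on the instance only through $j'$, and the second only through $k$. The model is therefore linear, with $\|\Theta\|_F^2\le sb/4+9d'/16\le d$. We take $v=(\sum_je_j+\sum_kf_k)/\sqrt2$.

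Present the tasks in a fixed order. Task $\omega=(a,k)$ consists of $n$ rounds with instance $x_{J_\omega,k}$. In these rounds the best label is $(J_\omega,\sigma_\omega)$. Its partner is worse by $2\varepsilon$, and every other label is worse by at least $1/4\ge2\varepsilon$.

An *early query* for $(a,k)$ is an output in block $a$ during an earlier task with the same $k$. Before a task begins, only its early queries have feedback that depends on $(J_\omega,\sigma_\omega)$. Each round is an early query for at most one task, and such a round costs at least $1/4$ in output regret. So the expected total number of early queries is at most $4B$. Let

$$m=\lfloor64B/(sd')\rfloor\le192B/(sd).$$

By Markov's inequality, the probability that a task receives more than $m$ early queries, averaged over tasks, is at most $1/16$.

**The sign stays hidden.** Fix $\omega$. Let $\mathcal E_r$ be the experiment in which all early queries for $\omega$ after the first $r$ receive negative feedback. Couple all experiments by using the same learner bits and the same uniform variables to generate feedback. The real experiment agrees with $\mathcal E_m$ unless $\omega$ receives more than $m$ early queries.

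In $\mathcal E_r$, condition on all random choices in the model except $\sigma_\omega$. The instance sequence is then fixed. For Bernoulli laws, $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. An early query in pair $J_\omega$ has mean in $[1/(8s),3/(8s)]$, and an output in that pair during $\omega$ has mean in $[1/4,5/8]$. By the chain rule, the divergence between the two signs, for the transcript up to the end of $\omega$, is at most

$$52\,rs\varepsilon^2+22\,n\varepsilon^2.\tag{11}$$

*Case 1: $B\varepsilon^2\le c_0d$.* Then $ms\varepsilon^2\le192c_0$. By (10), the divergence (11) is $O(c_0)$ for $r=m$.

*Case 2: $B\varepsilon^2>c_0d$.* Then $c_0\sqrt{d/B}\le\varepsilon/2$, so $\varepsilon\le c_0\Phi(B)/T$ implies $B\varepsilon\le2c_0dK$. Together with $B\varepsilon^2>c_0d$, this gives $K\varepsilon>1/2$, and hence $s\ge1/(16\varepsilon)$.

In $\mathcal E_0$, the transcript before $\omega$ is independent of $J_\omega$. A given early query therefore falls in pair $J_\omega$ with probability at most $1/b$. Only then can its true feedback be positive, and this has probability at most $3/(8s)$. Thus $\mathcal E_m$ and $\mathcal E_0$ differ with probability at most

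$$\frac{3m}{8sb}\le\frac{432B}{sdK}\le\frac{6912\,B\varepsilon}{dK}=O(c_0).$$

By (10), the divergence (11) is $O(c_0)$ for $r=0$.

In both cases, Pinsker's inequality and the couplings show that the prediction is the best label with probability at most $1/2+1/16+O(\sqrt{c_0})$, averaged over the $nsd'\ge T/2$ task rounds. For small $c_0$ this is at most $3/4$. Hence $R^{\rm pred}\ge\varepsilon T/4=c_0\Gamma/4$ on average, and so for some fixed model and sequence. This proves (b).

**Part (a).** Use the proof of (b) with two labels and $B=T$, giving all other labels probability zero. It yields $c\min\{T,\sqrt{dT}\}$. With two possible labels, bandit feedback determines the true label, so this bound also holds under full information. Combining it with (9) and decreasing $c$ proves (a). ∎

### 5.4 Proof of Proposition 1

If $T\le dK$, then $R^*=T$ and there is nothing to prove. Assume $T>dK$.

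**Failures of the widths.** Whether a layer is called depends only on the data and on the bits of lower layers, so Lemma 4 applies to each layer. Let $X_t$ be the sum of $\xi_t$ over the layers that are called in round $t$ and do not probe. For such a layer $\gamma_t<1$. Hence $\epsilon_t=\tau_\ell$, $w_t=\gamma'_\ell\bar w$ and $\gamma_\ell'\tau_\ell=\sqrt{d/T}$. Since $\xi_t\le\xi_t^2/\tau_\ell$,

$$\mathbb E\sum_tX_t\le131\,\ell^*D\sqrt{T/d}=O(\Lambda^2\sqrt{dT}).\tag{12}$$

**Probes.** Whenever layer $\ell$ is called, $p_t^*\le10\tau_\ell+X_t$. This is trivial for $\ell=1$. For $\ell>1$, the previous layer had $\mu\le4\tau_{\ell-1}$ and error at most $\tau_{\ell-1}+X_t$.

Since $\tau_\ell\ge1/(8K)$, a round of layer $\ell$ with $\epsilon_t>\tau_\ell$ has

$$w_th_t^-=\frac{\epsilon_t^2}{\beta(1+K\epsilon_t)}\ge\frac{\tau_\ell}{9\beta K}.$$

By (4) there are at most $18\beta KD/\tau_\ell$ such rounds. The layer makes at most $\gamma'_\ell T$ other probes in expectation. The total regret of all probes is therefore at most

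$$\ell^*\big(180\beta KD+10\sqrt{dT}\big)+\mathbb E\sum_tX_t.\tag{13}$$

**A good expert exists.** Fix any realized sequence and write $a_{t,j}=x_t^\top H_t^{-1}x_{t_j}$ for $t_j\le t$. We have $\sum_ja_{t,j}^2\le x_t^\top H_t^{-1}x_t\le1$ and

$$\Big|p_{t,i}-\sum_ja_{t,j}p_{t_j,i}\Big|=|x_t^\top H_t^{-1}H_0\theta_i|\le(\theta_i^\top H_0\theta_i)^{1/2}\le\rho.$$

Round each $p_{t_j,i}$ to a neighboring multiple $z_{j,i}$ of $\rho$, independently and without bias. Set unused rows of $z$ to zero. By Markov's inequality, $z\in\mathcal Z$ with probability at least $1/2$. By Hoeffding's inequality, rounding changes some score (1) by more than $\rho\sqrt L$ with probability at most $2KTe^{-2L}<1/2$. So some $z^*\in\mathcal Z$ has all its scores within $2\rho\sqrt L$ of the true probabilities.

Counting either units of $\rho$ or entries gives $|\mathcal Z|\le\min\{(n_0K+1)^{2n_0/\rho},(2+1/\rho)^{n_0K}\}$. Thus

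$$\log|\mathcal Z|=O\big(\Lambda^2d\min\{1/\rho,K\}\big).\tag{14}$$

**Handed-over rounds.** In such a round,

$$p_t^*\le2\mu+X_t,\qquad p_t^*-\max_{i\in C}p_{t,i}\le2X_t.\tag{15}$$

The first inequality follows from $\delta_t\le\tau_\ell+X_t$ and $\tau_\ell<\mu/4$. For the second, if $\delta_t\le\tau_\ell$ then the best label lies in $C$. Otherwise $\delta_t\le X_t$, and the top label of $\hat p_t$ is within $2\delta_t$ of the best. By (15), a round with $\mu<4\eta$ costs at most $8\eta+X_t$.

The remaining sums run over expert rounds. Let $p'_i=\min\{p_{t,i},2\mu\}$, and let $\mathbb E_t$ now condition on everything preceding the draw from $\pi$. From $1-e^{-a}\ge a-a^2/2$ for $a\ge0$,

$$\mathbb E_t\,e^{-\eta\mathbf 1\{\hat y_t=y_t=i\}/\pi_i}\le1-\pi_ip_i'(1-e^{-\eta/\pi_i})\le e^{-\eta p'_i+\eta^2\mu/\pi_i}.$$

That is, $\mathbb E_te^{\eta(p_i'-r_i)}\le1$. Write $z(t)$ for the recommendation of expert $z$. Multiplying over rounds, summing over experts and applying Jensen's inequality gives

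$$\mathbb E\max_z\sum_t(p'_{z(t)}-r_{z(t)})\le\log|\mathcal Z|/\eta=\eta T.\tag{16}$$

We have $0\le\eta r_i\le5/4$, and $e^a\le1+a+a^2$ in this range. Comparing one expert's weight with the total weight gives

$$\max_z\sum_tr_{z(t)}\le\eta T+\sum_t\sum_{i\in C}P_i(r_i+\eta r_i^2).\tag{17}$$

From $P_i\le2\pi_i$, $\pi_i\ge\eta$, $\mu|C|\le2$ and $\eta|C|\le1/2$, we get

$$\mathbb E_t\sum_iP_ir_i\le\sum_iP_ip_{t,i}+4\eta,\qquad\mathbb E_t\sum_iP_ir_i^2\le4\sum_{i\in C}\Big(p_{t,i}+\frac{\eta^2\mu^2}{\pi_i}\Big)\le6.$$

Moreover, $\sum_i(P_i-\pi_i)p_{t,i}\le\eta|C|p_t^*\le4\eta+X_t$. Finally, (15) and the accuracy of $z^*$ give $p'_{z^*(t)}\ge p_t^*-3X_t-4\rho\sqrt L$. Adding (16) and (17), the expert rounds have expected regret at most

$$16\eta T+4\rho\sqrt L\,T+4\,\mathbb E\sum_tX_t.$$

Together with (12)–(14), this yields

$$R^{\rm out}=O\Big(\Lambda^3\big(dK+\sqrt{dT\min\{1/\rho,K\}}+\rho T\big)\Big).$$

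The better of the choices $\rho=(d/T)^{1/3}$ and $\rho=1/T$ gives $O(\Lambda^3R^*)$. ∎

### 5.5 Proof of Theorem 3

Let an algorithm have worst-case output regret $B$, and let it predict its own output. Then $B>0$ by (9), and Theorem 2(b) gives $B\ge c\min\{R^*,dKT/B\}$. Since $\sqrt{dKT}\ge R^*$ and $c\le1$, it follows that $B\ge cR^*$.

The lower bound on $\mathcal P(B)$ is Theorem 2(b). For the upper bound, use Cascade if $R^*\le\Phi(B)$. Otherwise use Mimic with $\gamma=B/(2T)$. Theorem 1 gives $R^{\rm pred}=O(\Lambda^2\Phi(B))$. This is at most $B/2$ when $c_1$ is large enough, because $\Phi(B)<R^*$. Hence $R^{\rm out}\le B$. ∎

## 6 Conclusions and open problems

In the linear label model, bandit feedback costs the learner's predictions only an additive $dK$, up to logarithmic factors. For $K\le d$, the familiar multiplicative factor $\sqrt K$ is the price of also keeping the outputs good, and Theorem 3 describes the passage between the two rates.

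These are worst-case results, and we report no experiments. They do not explain Confidit's performance on real data. Theorem 2(b) shows that any such explanation must use more than the linear model.

Several questions remain. For $K>d$, the best prediction regret is settled by Theorems 1 and 2(a), but we have not determined the full trade-off. Cascade is inefficient, and we do not have an efficient replacement at all horizons. Finally, Lemma 2 requires that the adversary cannot see the outputs. The lower bound of Jin (2026) for linear bandits suggests that an adversary who sees them can force a polynomial dependence on $K$ back into the leading term of the prediction regret.

## References

- Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *NIPS 2011*.
- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3, 397–422.
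- Avner, O., Mannor, S., & Shamir, O. (2012). Decoupling exploration and exploitation in multi-armed bandits. In *ICML 2012*.
- Ben-David, S., Pál, D., & Shalev-Shwartz, S. (2009). Agnostic online learning. In *COLT 2009*.
- Beygelzimer, A., Langford, J., Li, L., Reyzin, L., & Schapire, R. (2011). Contextual bandit algorithms with supervised learning guarantees. In *AISTATS 2011*.
- Bubeck, S., Munos, R., & Stoltz, G. (2011). Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 412, 1832–1852.
- Chu, W., Li, L., Reyzin, L., & Schapire, R. (2011). Contextual bandits with linear payoff functions. In *AISTATS 2011*.
- Crammer, K., & Gentile, C. (2013). Multiclass classification with bandit feedback using adaptive regularization. *Machine Learning*, 90, 347–383.
- Daniely, A., Sabato, S., & Shalev-Shwartz, S. (2012). Multiclass learning approaches: a theoretical comparison with implications. In *NIPS 2012*.
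- Duchi, J., Shalev-Shwartz, S., Singer, Y., & Chandra, T. (2008). Efficient projections onto the $\ell_1$-ball for learning in high dimensions. In *ICML 2008*.
- Erez, L., Cohen, A., Koren, T., Mansour, Y., & Moran, S. (2024). The real price of bandit information in multiclass classification. arXiv:2405.10027.
- Erez, L., Chen, F., Cohen, A., Koren, T., Mansour, Y., Moran, S., & Rakhlin, A. (2026). The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645.
- Foster, D., & Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. In *ICML 2020*.
- He, J., Zhou, D., Zhang, T., & Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. In *NeurIPS 2022*.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
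- Kakade, S., Shalev-Shwartz, S., & Tewari, A. (2008). Efficient bandit algorithms for online multiclass prediction. In *ICML 2008*.
- Krishnamurthy, S. K., Zhan, R., Athey, S., & Brunskill, E. (2023). Proportional response: contextual bandits for simple and cumulative regret minimization. In *NeurIPS 2023*.
- Rouyer, C., & Seldin, Y. (2020). Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. In *COLT 2020*.
- Simchi-Levi, D., & Wang, C. (2023). Multi-armed bandit experimental design: online decision-making and adaptive inference. In *AISTATS 2023*.
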